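# Aggregation of data-dependent dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that $M$ arbitrary estimators have been fitted on a sample of size $n$ and that no other data are available. We ask for a function whose risk is, with high probability, close to that of the best fitted function. We show that such a function can be constructed under a mild lower bound on the density of the data. In Gaussian regression with an unknown design density that is bounded from below, the optimal rate is $\sqrt{\log M}/n^{1/4}$, in place of the rate $(\log M)/n$ of a fixed dictionary. We also find the optimal rate for the linear span of the fitted functions, and the distribution-free optimal rate at a typical sample size.

**Mathematics Subject Classification** 62G08 · 62C20

## 1 Introduction

This article determines the price of aggregation when the functions to be aggregated were fitted on the sample that must also be used to aggregate them.

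Let $(X,Y)$ have an unknown law $\nu$ on $\Omega\times\mathbb R$, and let $\mathcal D$ consist of $n$ independent copies of $(X,Y)$. The risk of $f$ is $R(f)=\mathbb E(f(X)-Y)^2$. When $f$ is random, this expectation is taken over $(X,Y)$ only. Put $f^*(X)=\mathbb E(Y|X)$. We always assume that

$$\|f^*\|_\infty\le 1\quad\text{and}\quad \mathbb E\big(e^{t(Y-f^*(X))}\,|\,X\big)\le e^{t^2/2}\ \text{ for all } t\in\mathbb R. \tag{1.1}$$

This covers targets bounded by 1, as well as standard Gaussian noise.

For a fixed set $F$ of $M$ bounded functions and a bounded target, Lecué and Mendelson [12] constructed a procedure $\tilde f$ such that, with probability at least $1-\delta$,

$$R(\tilde f)\le\min_{f\in F}R(f)+c(\delta)\frac{\log M}{n}. \tag{1.2}$$

Other such procedures appear in [1,14], and the rate is optimal [20].

The elements of $F$ are meant to be estimators, but (1.2) applies to them only if they were fitted on other data. One therefore competes with estimators that were denied part of the sample. The same issue occurs inside the procedure of [12], whose second step works in a data-dependent class and is given a fresh half of the sample. We keep the high probability formulation of [12] and drop the independence.

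A *data-dependent dictionary* of size $M\ge2$ is a map $F$ that assigns to each sample $\mathcal D$ a list $F(\mathcal D)$ of $M$ functions bounded by 1. Nothing but measurability is assumed. A procedure may be randomized and may depend on the map $F$.

**Definition 1.1** Let $\mathcal P$ be a family of laws. We call $\psi(n,M)$ the optimal rate for data-dependent dictionaries over $\mathcal P$, with confidence $\delta$, if there are $c_1(\delta),c_2(\delta)>0$ such that, for all $n$ and $M$:

- Every data-dependent dictionary admits a procedure $\tilde f$ such that, for every $\nu\in\mathcal P$, with probability at least $1-\delta$,
$$R(\tilde f)\le\min_{f\in F(\mathcal D)}R(f)+c_1(\delta)\psi(n,M). \tag{1.3}$$
- Some data-dependent dictionary admits no such procedure when $c_1(\delta)$ is replaced by $c_2(\delta)$.

The minimum in (1.3) is inside the probability. The benchmark is the best function that was actually fitted, and its index may change from one sample to another.

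**Question 1.2** *Can (1.3) hold with a rate that tends to zero, and if so, what is the optimal rate?*

The usual tools do not help. Empirical risks may be uninformative, since the estimators may interpolate. Cross-validation may be uninformative too, since the behaviour of an estimator on $n-1$ points need not be related to its behaviour on $n$ points. Still, our first result gives a positive answer as soon as one can simulate an observation that is not too implausible under $\nu$.

**Theorem A** *Let $Q$ be a probability measure on $\Omega\times\mathbb R$, let $\kappa\ge1$ and $0<\delta<1$, and set $k=\sqrt{n/\kappa}$. Every data-dependent dictionary of size $M$ admits a procedure $\tilde f$ with the following property. If $Q\ll\nu$ and $\int(dQ/d\nu)^2d\nu\le\kappa$, then with probability at least $1-\delta$,*

$$R(\tilde f)\le\min_{f\in F(\mathcal D)}R(f)+300\sqrt{\frac{\log(4M/\delta)}{\delta k}}. \tag{1.4}$$

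The procedure is explicit and uses the estimators as black boxes. For fixed $\delta$ and $\kappa$, it refits each of them $O(n^{1/4})$ times.

The measure $Q$ need not be close to $\nu$. For example, let $\mathcal P_\varepsilon$ be the family of laws under which $X$ has a density on $[0,1]$ that is at least $\varepsilon$, and $Y=f^*(X)+\xi$ with $\|f^*\|_\infty\le1$ and an independent standard Gaussian $\xi$. If $Q$ is the product of the uniform and the standard Gaussian measures, one can take $\kappa=e/\varepsilon$.

Our main result is that the slow rate in (1.4) cannot be improved.

**Theorem B** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $M\ge2$, $0\le\varepsilon\le1/2$ and $0<\delta\le1/6$, and set $k=\sqrt{\varepsilon n}$. There is a data-dependent dictionary of size $M$ such that every procedure $\bar f$ satisfies, for some $\nu\in\mathcal P_\varepsilon$ and with probability larger than $\delta$,*

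$$R(\bar f)\ge\min_{f\in F(\mathcal D)}R(f)+c\min\Big\{1,\sqrt{\frac{\log M}{\delta k}}\Big\}. \tag{1.5}$$

Hence the optimal rate over $\mathcal P_\varepsilon$ is

$$\psi(n,M)=\min\Big\{1,\ \frac{\sqrt{\log M}}{(\varepsilon n)^{1/4}}\Big\}.$$

For fixed $\varepsilon>0$, it tends to zero exactly when $\log M=o(\sqrt n)$. The case $\varepsilon=0$ shows that some assumption on the design is necessary, even for two estimators. The cost of confidence is polynomial in $1/\delta$, and (1.4) is sharp in all the parameters when $\delta\ge1/M$.

For the linear span of $F(\mathcal D)$, the optimal rate is obtained by replacing $\log M$ with $M$ (Corollary 5.3). This is the problem of linear regression on features learned from the same data.

If only (1.1) is assumed, the same bounds hold at a typical sample size.

**Theorem C** *Let $n\ge0$ and $k\ge1$ be integers. Suppose that the sample size is uniform on $\{n+1,\dots,n+k\}$ and independent of the observations. Every data-dependent dictionary admits a procedure that satisfies (1.4) with probability at least $1-\delta$, for every $\nu$. Conversely, if $\Omega=[0,1]$ and $\delta\le1/6$, there is a dictionary for which every procedure satisfies (1.5) with probability larger than $\delta$, for some $\nu$ with $|Y|\le1$.*

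The designs used to prove Theorem B are very irregular. For the uniform design we have not determined the optimal exponent, but the rate remains slower than $1/\sqrt n$.

**Theorem D** *There are absolute constants $n_0,c_1,c_2>0$ with the following property. Let $n\ge n_0$, let $X$ be uniform on $[0,1]$ and let the noise be standard Gaussian. There is a data-dependent dictionary of size 2 such that every procedure $\bar f$ satisfies, for some $f^*$ bounded by 1 and with probability at least $c_1$,*

$$R(\bar f)\ge\min_{f\in F(\mathcal D)}R(f)+c_2n^{-1/3}.$$

The closest earlier results restrict the estimators. In Gaussian regression with a fixed design, projection estimators [15] and suitable affine estimators [9] can be aggregated without splitting at the rate $(\log M)/n$. Bellec [4] obtained this rate for affine estimators in the form (1.3); see also [18]. Bellec and Zhang [5] treat selection among Lipschitz estimators. Oracle inequalities for cross-validation [13,21] allow general estimators, but either compare with fits on fewer observations or assume stability. Luo and Barber [16] show that black-box tests of an algorithm's expected risk have little power unless much more data is available. We know of no earlier bound of the form (1.3) for arbitrary estimators.

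Several of our tools are borrowed. We use the progressive mixture rule [8,11]. Hiding simulated observations among real ones is the shuffling method of sample amplification [2,3]. Keeping an incumbent until fresh data justify a change is familiar from monotone learning [7]. The lower bound uses the secret sharing scheme of Benaloh and Leichter [6], and its random family of overlapping sets is in the spirit of Talagrand's random monotone functions [19]. Theorem D rests on Shannon's random coding argument.

Section 2 explains where the rate comes from, and Section 3 collects three lemmas. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

A few conventions will be used throughout. The letters $c,c_1,\dots$ denote positive absolute constants, which may change between occurrences. The norm $\|\cdot\|$ and the inner product are those of $L_2$ of the law of $X$. Thus $R(f)-R(f^*)=\|f-f^*\|^2$, which lies in $[0,4]$ if $f$ is bounded by 1. Truncating a function to $[-1,1]$ does not increase its risk. All maps are assumed to be jointly measurable.

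## 2 The role of the sample size in aggregation

This section is informal and is not used in the proofs.

Suppose that the dictionary beats our procedure by $\psi$ with constant probability. With $m\approx(\log M)/\psi$ additional observations we could exploit this, and lower our expected risk by a constant multiple of $\psi$. Since the risk is bounded, this can happen only about $1/\psi$ times. So the dictionary cannot stay ahead throughout $k$ consecutive sample sizes unless $k\lesssim m/\psi$, that is, unless $\psi\lesssim\sqrt{(\log M)/k}$.

When $n$ is fixed, we create a range of sample sizes by replacing real observations with simulated ones. No estimator can reliably detect this until about $\sqrt{n/\kappa}$ observations have been replaced. This gives the value of $k$ in Theorem A.

For the lower bound we need a dictionary that does stay ahead. Consider a set $B\subset\Omega$ of measure $p$ with a threshold $u$, and suppose that it behaves as follows.

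- With fewer than $u$ observations in $B$, nothing can be predicted there.
- With exactly $u$ observations, $B$ is *critical*: the restriction of $f^*$ to $B$ is known up to a single sign.
- With more than $u$ observations, $B$ is *open*: that restriction is known.

A dictionary can try all the signs on $\log_2M$ critical sets, whereas a procedure has to commit.

If the sets are disjoint, there are $1/p$ of them, and each is critical with probability at most about $(np)^{-1/2}$. A critical set is then likely to exist only if $p\lesssim n^{-1/3}$. This is the exponent in Theorem D.

To do better, we use a very large family of overlapping sets, whose thresholds lie in the upper tail of the binomial distribution. The ratio $a$ of the number of critical sets to the number of open ones then becomes a free parameter. Both numbers grow by the factor $1+ap$ with each observation, so they are stable over $k$ sample sizes if $apk\le1$. If the open sets cover a constant part of $\Omega$, there are about $a/p$ critical sets, of total measure about $a$. Taking $a/p\approx\log M$ gives $a\approx\sqrt{(\log M)/k}$.

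It remains to make the sets behave as described, with no information passing between them. This is done by secret sharing.

## 3 Preliminaries

The first lemma is the standard bound for the progressive mixture rule [8,11]. We include a proof under (1.1).

**Lemma 3.1** *Let $h_1,\dots,h_M$ be bounded by 1, let $\pi$ be a probability vector with positive entries, and let $(X_i,Y_i)_{i=1}^m$ have law $\nu^m$. Define probability vectors $w_t$ and a function $\hat h$ by*

$$w_t(j)\propto\pi_j\exp\Big(-\frac1{50}\sum_{i\le t}(Y_i-h_j(X_i))^2\Big),\qquad \hat h=\frac1m\sum_{t=0}^{m-1}\sum_jw_t(j)h_j .$$

*Then*

$$\mathbb ER(\hat h)\le\min_j\Big\{R(h_j)+\frac{50\log(1/\pi_j)}m\Big\}.$$

*Proof* Put $\lambda=1/50$. For a probability vector $w$, let

$$\bar h=\sum_jw_jh_j,\qquad d_j=(h_j-\bar h)(X),\qquad z_j=2\lambda d_j\,(f^*-\bar h)(X)-\lambda d_j^2/2.$$

Then $|z_j|\le5\lambda|d_j|\le1$ and $\sum_jw_jd_j=0$. We use (1.1), the inequality $2\lambda^2\le\lambda/2$, and $e^z\le1+z+z^2$ for $|z|\le1$ to get

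$$\mathbb E\Big(\sum_jw_je^{\lambda(Y-\bar h(X))^2-\lambda(Y-h_j(X))^2}\,\Big|\,X\Big)\le\sum_jw_je^{z_j}\le1+\Big(25\lambda^2-\frac\lambda2\Big)\sum_jw_jd_j^2=1.$$

By Jensen's inequality, $\lambda R(\bar h)\le-\mathbb E\log\sum_jw_je^{-\lambda(Y-h_j(X))^2}$.

Apply this to $w_t$ and the observation $t+1$, and sum over $t$. The right-hand sides telescope to

$$-\mathbb E\log\sum_j\pi_je^{-\lambda\sum_{i\le m}(Y_i-h_j(X_i))^2},$$

which is at most $\log(1/\pi_j)+\lambda mR(h_j)$ for every $j$. The convexity of $R$ completes the proof. □

The second lemma is a version of the shuffling argument of [2,3]. Given $\mathcal D$ and $b\le n$, fix $b$ disjoint groups of $\lfloor n/b\rfloor$ indices, and choose one index uniformly from each group. Let $V$ consist of the chosen observations. Let $\mathcal D'$ be obtained from $\mathcal D$ by replacing them with independent draws from $Q$. We call $(\mathcal D',V)$ a *$b$-replacement* of $\mathcal D$.

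**Lemma 3.2** *Assume that $\int(dQ/d\nu)^2d\nu\le\kappa$, and let $k=\sqrt{n/\kappa}$ and $1\le b\le k/2$. If $\mathcal D$ has law $\nu^n$, then $V$ has law $\nu^b$ and is independent of $\mathcal D'$. Moreover, the total variation distance between the law of $\mathcal D'$ and $\nu^n$ is at most $b/k$.*

*Proof* The first claim holds conditionally on the chosen indices, and therefore unconditionally.

Put $L=\lfloor n/b\rfloor\ge n/(2b)$. The density of $\mathcal D'$ with respect to $\nu^n$ is the product, over the groups, of the average of $dQ/d\nu$ on the group. Its variance under $\nu^n$ is at most

$$(1+\kappa/L)^b-1\le e^{2b^2/k^2}-1\le4b^2/k^2 .$$

The total variation distance is at most half the square root of this variance. □

Finally, we describe the secret sharing scheme. Let $\Gamma$ be a finite set and consider finitely many *messages*. Each message $\iota$ has a nonempty *committee* $T_\iota\subset\Gamma$ and a *value* in $\{-1,1\}$.

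Independently for each $\iota$, draw $(t_x(\iota))_{x\in T_\iota}$ uniformly among the sign vectors whose product is the value of $\iota$. Put $t_x(\iota)=1$ for $x\notin T_\iota$. The vector $t_x=(t_x(\iota))_\iota$ is the *record* of $x$, and $t_A=(t_x)_{x\in A}$. The records of a committee determine the value of its message.

**Lemma 3.3** *Fix the values of the messages and a set $A\subset\Gamma$.*

1. *The law of $t_A$ depends only on the values of the messages with $T_\iota\subset A$. For $x\notin A$, the conditional law of $t_x$ given $t_A$ depends only on $t_A$ and on the values of the messages with $T_\iota\setminus A=\{x\}$.*
2. *If the functions $\phi_x$ are bounded by 1, then $\operatorname{Var}\big(\sum_{x\notin A}\phi_x(t_x)\,|\,t_A\big)\le2|\Gamma|$.*

*Proof* The signs held by a proper subset of a committee are independent and uniform. This gives the first part.

For the second part, condition on $t_A$ and write $\phi_x$ for $\phi_x(t_x)$. Different messages remain independent. For distinct $x,y\notin A$, let $\mathcal G_{xy}$ be generated by the signs drawn for the messages with $T_\iota\setminus A=\{x,y\}$. For any other message, $t_x(\iota)$ and $t_y(\iota)$ are independent. Hence $t_x$ and $t_y$ are independent given $\mathcal G_{xy}$, and

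$$|\operatorname{Cov}(\phi_x,\phi_y)|\le\tfrac12\operatorname{Var}\mathbb E(\phi_x|\mathcal G_{xy})+\tfrac12\operatorname{Var}\mathbb E(\phi_y|\mathcal G_{xy}).$$

For fixed $x$, the $\sigma$-fields $(\mathcal G_{xy})_y$ are independent. Bessel's inequality therefore gives $\sum_y\operatorname{Var}\mathbb E(\phi_x|\mathcal G_{xy})\le\operatorname{Var}\phi_x\le1$. So the covariances add up to at most $|\Gamma|$, and so do the variances. □

## 4 The optimal aggregation procedure

We prove a general statement: a data-dependent class that can be learned from a small fresh sample can also be learned without one.

Let $G(\mathcal D)$ be a class of functions that depends on the sample, and put $R^*(\mathcal D)=\inf_{f\in G(\mathcal D)}R(f)$. Fix $0<\delta<1$.

**Assumption 4.1** There are an integer $m\ge1$, a number $\theta\ge50\log(4/\delta)/m$, and a rule $H$ that does not depend on $\nu$ and returns functions bounded by 1, such that for every fixed $\mathcal D$ and for $V$ of law $\nu^m$,

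$$\mathbb ER(H(\mathcal D,V))\le R^*(\mathcal D)+\theta .$$

The basic step updates an incumbent function $g$, bounded by 1. Let $V=(V_1,V_2)$ consist of two samples of size $m$. Define $\Phi(g,\mathcal D,V)$ to be the mixture from Lemma 3.1 of the two functions $g$ and $H(\mathcal D,V_1)$, computed on $V_2$ with the prior $(1-\delta/4,\delta/4)$.

Note that $50\log(1/(1-\delta/4))/m\le25\delta/m\le\delta\theta/2$. Hence, for fixed $g$ and $\mathcal D$ and for $V$ of law $\nu^{2m}$,

$$\mathbb ER(\Phi(g,\mathcal D,V))\le\min\{R(g),\,R^*(\mathcal D)+2\theta\}+\frac{\delta\theta}2. \tag{4.1}$$

In the setting of Theorem A, define randomized procedures recursively by

$$g_0(\mathcal D)=0,\qquad g_{i+1}(\mathcal D)=\Phi\big(g_i(\mathcal D'),\mathcal D',V\big),$$

where $(\mathcal D',V)$ is a $2m$-replacement of $\mathcal D$, and $g_i(\mathcal D')$ is computed with fresh randomness. The aggregate is

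$$\tilde f=\frac1I\sum_{i=0}^{I-1}g_i(\mathcal D),\qquad I=\lceil k/m\rceil .$$

One chain of successive replacements can serve all the $g_i$. The class is then refitted fewer than $I$ times, always on samples of size $n$.

In the setting of Theorem C no simulation is needed. Let $\mathcal D_N$ be the first $N$ observations. Set $\tilde f_N=0$ for $N\le2m$, and

$$\tilde f_{N+2m}=\Phi\big(\tilde f_N,\mathcal D_N,(X_i,Y_i)_{i=N+1}^{N+2m}\big)\quad\text{for }N\ge1.$$

On a sample of size $N$, the aggregate is $\tilde f=\tilde f_N$.

**Theorem 4.2** *In either setting, suppose that Assumption 4.1 holds with $24m/(\delta k)\le\theta<4/3$. Then, with probability at least $1-\delta$,*

$$R(\tilde f)\le R^*(\mathcal D)+3\theta .$$

If $\theta\ge4/3$, the zero function satisfies the same bound.

*Proof* By Markov's inequality, it suffices to show that

$$\mathbb E\big(R(\tilde f)-R^*(\mathcal D)-2\theta\big)_+\le\delta\theta. \tag{4.2}$$

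In the first setting, put

$$r_i=\mathbb ER(g_i(\mathcal D)),\qquad e_i=\mathbb E\big(R(g_i(\mathcal D))-R^*(\mathcal D)-2\theta\big)_+ .$$

The conditions on $\theta$ give $2m\le k/9$, so Lemma 3.2 applies. In particular, $V$ is independent of the pair $(\mathcal D',g_i(\mathcal D'))$, and (4.1) gives

$$r_{i+1}\le\mathbb E\min\{R(g_i(\mathcal D')),\,R^*(\mathcal D')+2\theta\}+\frac{\delta\theta}2 .$$

This minimum lies between $R(f^*)$ and $R(f^*)+4$. By Lemma 3.2, replacing $\mathcal D'$ with $\mathcal D$ changes its expectation by at most $8m/k$. After the replacement, the expectation equals $r_i-e_i$. Therefore

$$e_i\le r_i-r_{i+1}+\frac{8m}k+\frac{\delta\theta}2 .$$

Averaging over $i$ and using $r_0-r_I\le4$, we obtain

$$\frac1I\sum_{i<I}e_i\le\frac{12m}k+\frac{\delta\theta}2\le\delta\theta .$$

Now (4.2) follows, because $f\mapsto(R(f)-R^*(\mathcal D)-2\theta)_+$ is convex.

In the second setting, define $r_N$ and $e_N$ in the same way from $\tilde f_N$ and $\mathcal D_N$. By (4.1), $e_N\le r_N-r_{N+2m}+\delta\theta/2$. Moreover,

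$$\sum_{N=n+1}^{n+k}(r_N-r_{N+2m})=\sum_{i=1}^{2m}(r_{n+i}-r_{n+k+i})\le8m .$$

The left-hand side of (4.2) is the average of $e_{n+1},\dots,e_{n+k}$, so it is at most $8m/k+\delta\theta/2\le\delta\theta$. □

*Proof of Theorem A and of the upper bound in Theorem C* Take $G=F$. Let $H$ be the rule of Lemma 3.1 applied to $F(\mathcal D)$ with the uniform prior, and put $\Lambda=\log(4M/\delta)$.

If $\delta k<\Lambda$, the zero function satisfies (1.4). Otherwise, set $m=\lfloor\sqrt{\Lambda\delta k}\rfloor\ge1$ and $\theta=50\Lambda/m$. Then Assumption 4.1 holds, and

$$\frac{24m}{\delta k}\le\theta\le100\sqrt{\frac\Lambda{\delta k}} .$$

The claim follows from Theorem 4.2. □

**Remark 4.3** Let $G(\mathcal D)=\operatorname{span}F(\mathcal D)$. By (1.1), $\mathbb E(Y^2|X)\le2$. Under this condition, a modification of the Forster–Warmuth estimator, computed on $m$ observations, has expected risk within $cM/m$ of the best linear combination of any $M$ fixed functions [10,17]. Take its truncation as $H$, and repeat the last proof with $\Lambda=M+\log(4/\delta)$ and $\theta=\max\{c,50\}\Lambda/m$. In both settings we get, with probability at least $1-\delta$,

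$$R(\tilde f)\le\inf_{f\in\operatorname{span}F(\mathcal D)}R(f)+c_1\sqrt{\frac{M+\log(4/\delta)}{\delta k}} .$$

## 5 The lower bounds

Theorem B and the lower bound in Theorem C follow from a single statement.

Fix $0\le\varepsilon\le1/2$ and a centred noise $\xi$ of finite variance, possibly zero, which is independent of $X$. Let the sample size $N$ be bounded by some $\bar n$ and independent of the observations. Let $S$ be binomial with parameters $N$ and $1-\varepsilon$, conditionally on $N$.

**Theorem 5.1** *Let $1\le\ell\le w$ be integers. Suppose that $\Pr(S\in J)\ge\gamma>0$ for a set $J$ of $w$ consecutive integers. There are data-dependent functions $h_0,\dots,h_\ell$ on $[0,1]$, bounded by 1 and with disjoint supports, with the following property. For every procedure $\bar f$, there are a design density that is at least $\varepsilon$ and a function $f^*$ bounded by 1 such that, if $Y=f^*(X)+\xi$, then with probability at least $\gamma/4$,*

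$$R(\bar f)\ge\min_{s\in\{-1,1\}^\ell}R\Big(h_0+\sum_{i=1}^\ell s_ih_i\Big)+\frac1{16000}\sqrt{\frac\ell w}.$$

We start with the family of overlapping sets. Put $a=\sqrt{\ell/w}$, and let $\Gamma$ be a large finite set whose elements are called *sites*. A *block* is a pair $(B,u)$, where $B\subset\Gamma$ and $u\ge0$ is an integer. Relative to a set $A\subset\Gamma$, the block is *critical* if $|A\cap B|=u$ and *open* if $|A\cap B|>u$.

Given a finite list of blocks, define the following sets.

- $U$ consists of the sites outside $A$ that belong to no open block.
- For $1\le i\le\ell$, the set $C_i$ consists of the sites in $U$ that belong to the $i$-th critical block and to no other critical block.
- $C=C_1\cup\dots\cup C_\ell$.

We call $A$ *rich* if there are at least $\ell$ critical blocks and $|C|\ge a|\Gamma|/4000$.

**Lemma 5.2** *If $|\Gamma|$ is large enough, there is a random finite list of blocks such that every fixed $A$ with $|A|\in J$ and $|A|\le\bar n$ is rich with probability at least $0.84$.*

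*Proof* Let

$$p=\frac a{1000\,\ell},\qquad\lambda=20\ell\,(1+ap)^{-\min J}.$$

Independently for each $u\in\{0,\dots,\bar n\}$, take a Poisson number of blocks with threshold $u$, the mean being $\lambda(1+a)^u$. Each block contains each site independently with probability $p$.

Let $Z$ be binomial with parameters $|A|$ and $p$. The number of critical blocks is Poisson with mean

$$\lambda_A=\lambda\,\mathbb E(1+a)^Z=\lambda(1+ap)^{|A|}.$$

Since $apw=1/1000$, we have $20\ell\le\lambda_A\le21\ell$. By Chebyshev's inequality, the probability of having fewer than $\ell$ critical blocks is at most $21\ell/(19\ell)^2\le0.06$.

The expected number of open blocks is

$$\lambda\,\mathbb E\sum_{0\le u<Z}(1+a)^u\le\lambda_A/a.$$

So the number $L$ of critical or open blocks has mean at most $42\ell/a$. By Markov's inequality, $Lp\le1/2$ except with probability $0.084$.

Now condition on the thresholds and on the intersections of the blocks with $A$. Suppose that there are at least $\ell$ critical blocks and that $Lp\le1/2$. The sites outside $A$ then belong to $C$ independently, each with probability

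$$\ell p(1-p)^{L-1}\ge\ell p/2=a/2000.$$

If $|\Gamma|$ is large enough in terms of $a$ and $\bar n$, then $|C|\ge a|\Gamma|/4000$ with conditional probability at least $0.99$. □

*Proof of Theorem 5.1* We construct a random law $\nu$ with finitely many possible values. It suffices to bound the probability of failure on average over $\nu$. Throughout, $|\Gamma|$ is large and $\eta>0$ is small, in terms of $a$ and $\bar n$ only.

*Step 1: the blocks.* Independently, each observation is declared *structured* with probability $1-\varepsilon$ and is then given a uniform site in $\Gamma$. Otherwise it is a *background* observation, and its design point is uniform on $[0,1]$. The number of structured observations is distributed as $S$.

Let $A$ be the set of sampled sites. Let $\mathcal A$ be the event that the sampled sites are distinct, that no background point falls in $[0,\eta]$, and that $A$ is rich. By Lemma 5.2 and Fubini's theorem, we can fix a list of blocks $(B_j,u_j)$ for which $\Pr(\mathcal A)\ge0.8\gamma$.

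*Step 2: the law of the data.* Draw independent uniform signs of two kinds:

- a sign $\sigma_x$ for every site $x$;
- a *mask* $\beta_{j,P}$ for every block $j$ and every $P\subset B_j$ with $|P|=u_j$.

For every block $j$, every $T\subset B_j$ of size $u_j+1$ or $u_j+2$, and every $x\in T$, create a message with committee $T$ and value

$$\begin{cases}\sigma_x\,\beta_{j,T\setminus\{x\}}&\text{if }|T|=u_j+1,\\ \sigma_x&\text{if }|T|=u_j+2.\end{cases} \tag{5.1}$$

Draw the records $t_x$ as in Section 3.

Partition $[0,\eta]$ into equal intervals $\Delta(x,t)$, one for each site $x$ and each possible record $t$. The design point of a structured observation with site $x$ is uniform on $\Delta(x,t_x)$. Let $f^*=\sigma_x$ on $\Delta(x,t_x)$, and $f^*=0$ outside these intervals. This defines $\nu$. The design density is at least $\varepsilon$ because of the background observations.

From now on, condition on the variables of Step 1 and on the internal randomness of $\bar f$, and assume that $\mathcal A$ occurs. The sample depends on the signs, masks and records only through $t_A$ and $(\sigma_x)_{x\in A}$.

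*Step 3: the dictionary.* The sample determines $A$ and $t_A$, and a point of $\Delta(x,t_x)$ determines $x$ and $t_x$. So a function that is computed from the sample and evaluated at such a point can read every message whose committee lies in $A\cup\{x\}$.

If $x\notin A$ belongs to an open block, one of these messages has the value $\sigma_x$. Let $h_0$ return that value.

If $x\in C_i$ and $j$ is the $i$-th critical block, the committee $(A\cap B_j)\cup\{x\}$ holds the value $\sigma_x\beta_{j,A\cap B_j}$. Let $h_i$ return that value.

On $\Delta(x,t)$ with $t\ne t_x$, these functions apply the same decoding formula to $t$. They vanish at all other sites, outside $[0,\eta]$, and whenever the sample does not have the form just described. Thus the maps $\mathcal D\mapsto h_i$ do not depend on $\nu$, and their supports are disjoint.

Choose $s_i=\beta_{j,A\cap B_j}$, where $j$ is the $i$-th critical block, and put $h=h_0+\sum_is_ih_i$. On $\Delta(x,t_x)$, the function $h$ vanishes if $x\in A\cup(U\setminus C)$, and equals $f^*$ otherwise. Therefore

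$$\|h-f^*\|^2\le(1-\varepsilon)\frac{|U|-|C|+\bar n}{|\Gamma|}+4\eta. \tag{5.2}$$

*Step 4: an arbitrary procedure.* We may assume that $\bar f$ is bounded by 1. Let $\phi_x$ be its average over $\Delta(x,t_x)$, which is a function of $\mathcal D$ and $t_x$. By Jensen's inequality,

$$\|\bar f-f^*\|^2\ge\frac{1-\varepsilon}{|\Gamma|}\sum_{x\in U}(\phi_x-\sigma_x)^2\ge\frac{1-\varepsilon}{|\Gamma|}\Big(|U|-2\sum_{x\in U}\phi_x\sigma_x\Big). \tag{5.3}$$

Put $\bar\phi_x=\mathbb E(\phi_x\,|\,\mathcal D,\sigma,\beta)$. We claim that $\sum_{x\in U}\bar\phi_x\sigma_x$ has a symmetric distribution.

Consider the involution that changes the sign of $\sigma_x$ for every $x\in U$, and of $\beta_{j,A\cap B_j}$ for every critical block $j$. It preserves the law of $(\sigma,\beta)$. It also preserves the values of the following messages.

- *Messages with $T\subset A$.* Such a message belongs to an open block. Its value involves only a sign $\sigma_y$ with $y\in A$ and possibly a mask of that block. Neither is changed.
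- *Messages with $T\setminus A=\{x\}$ and $x\in U$.* The block $j$ of such a message contains $x$ and satisfies $|A\cap B_j|\ge|T|-1\ge u_j$. It is not open, because $x\in U$. So it is critical, and $T=(A\cap B_j)\cup\{x\}$. By (5.1), the value is either $\sigma_x\beta_{j,A\cap B_j}$, where both factors change sign, or $\sigma_y\beta_{j,T\setminus\{y\}}$ with $y\in A$, where neither does.

By the first part of Lemma 3.3, the involution preserves the joint law of $(\mathcal D,\sigma,\beta)$ and leaves $\bar\phi_x$ unchanged for every $x\in U$. It changes the sign of $\sum_{x\in U}\bar\phi_x\sigma_x$, which proves the claim. This sum is therefore nonpositive with probability at least $1/2$.

Next, apply the second part of Lemma 3.3 conditionally on $(\mathcal D,\sigma,\beta)$. Since $|C|\ge a|\Gamma|/4000$ and $|\Gamma|$ is large, Chebyshev's inequality gives

$$\Pr\Big(\sum_{x\in U}(\phi_x-\bar\phi_x)\sigma_x>\frac{|C|}8\Big)\le\frac{128|\Gamma|}{|C|^2}\le0.1 .$$

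Hence $\sum_{x\in U}\phi_x\sigma_x\le|C|/8$ with probability at least $0.4$. On that event, (5.2) and (5.3) yield

$$R(\bar f)-R(h)\ge\frac12\cdot\frac{3|C|/4-\bar n}{|\Gamma|}-4\eta\ge\frac{|C|}{4|\Gamma|}\ge\frac a{16000}.$$

The unconditional probability is at least $0.4\cdot0.8\gamma\ge\gamma/4$. □

*Proof of Theorem B and of the lower bound in Theorem C* For Theorem B, take $N=n$ and a standard Gaussian $\xi$. The variance of $S$ is at most $k^2$. So with probability at least $3/4$, $S$ lies in a fixed set of at most $4k+1$ consecutive integers.

Let $q=\lfloor1/(6\delta)\rfloor$, and cover this set by $q$ runs of

$$w=\lceil(4k+1)/q\rceil\le48\delta k+3$$

consecutive integers. One of these runs has probability at least $\gamma=3/(4q)>4\delta$.

For Theorem C, take $\varepsilon=0$ and $\xi=0$. Let $J$ consist of $w=\lceil5\delta k\rceil\le k$ consecutive values of the sample size. Then $\gamma=w/k>4\delta$.

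In both cases, apply Theorem 5.1 with $\ell=\min\{\lfloor\log_2M\rfloor,w\}$. The dictionary consists of the $2^\ell\le M$ functions $h_0+\sum_is_ih_i$, repeated if necessary. Finally, $\gamma/4>\delta$ and $\ell/w\ge c\min\{1,(\log M)/(\delta k)\}$. □

One may instead take $\ell=\min\{M-1,w\}$ and the dictionary $\{h_0,\dots,h_\ell\}$. Together with Remark 4.3, this gives the following.

**Corollary 5.3** *Let $0<\varepsilon\le1/2$ and $\delta\le1/6$. If the minimum in (1.3) is taken over $\operatorname{span}F(\mathcal D)$, the optimal rate over $\mathcal P_\varepsilon$ is $\min\{1,\sqrt M/(\varepsilon n)^{1/4}\}$.*

A uniform design cannot carry records. In that case we use disjoint sets, each equipped with a random code whose rate is close to capacity.

*Proof of Theorem D* Let $K=\lceil n^{1/3}\rceil$ and $\tau=n/K$, so that $K\ge\sqrt\tau$. Divide $[0,1]$ into $K$ equal regions, and each region into $L\ge40n^2$ equal cells.

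Let $\alpha=\mathbb E\log_2(1+\tanh(1+\xi))$. This is the mutual information between a uniform sign and its noisy observation, so $\alpha>0$. Let $J$ be the set of integers within distance $c_3\sqrt\tau$ of $\alpha\tau$, where $c_3$ is a large constant. For $n\ge n_0$ these integers are positive.

Independently for each region, draw $d$ uniformly from $J$, and draw a codebook of $2^d$ independent uniform vectors in $\{-1,1\}^L$. We view these vectors as functions on the region. With probability $1/2$, the restriction of $f^*$ to the region is a uniformly chosen codeword. Otherwise the region is *unstructured*, and this restriction is a fresh uniform sign vector.

Suppose that the design points occupy distinct cells. Given the codebooks and the sample, the regions are independent. In each region, the posterior probabilities of the unstructured case and of a codeword $v$ are proportional to $1$ and to $2^{-d}\rho(v)$ respectively, where

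$$\rho(v)=\prod_{i:\,X_i\text{ in the region}}\big(1+v(X_i)\tanh Y_i\big).$$

Call a region *ambiguous* if the unstructured case and some codeword both have posterior probability at least $1/5$.

We first show that an ambiguous region is likely to exist. By the inequalities of Chebyshev and Markov, with probability at least $0.4$ the cells are distinct and at least half the regions contain between $\tau-2\sqrt\tau$ and $\tau+2\sqrt\tau$ points. Condition on such a design, and consider such a region.

If $f^*$ is a codeword there, $\log_2\rho(f^*)$ is a sum of i.i.d. variables with mean $\alpha$ and finite variance, and it is independent of $d$. For $c_3$ large enough, its integer part lies in $J$ with probability at least $1/2$. So it equals $d$ with probability at least $1/(2|J|)$, and in that case the weight of the true codeword lies in $[1,2)$.

The total weight of the other codewords has conditional mean at most 1, so it is at most 2 with conditional probability at least $1/2$. The region is thus ambiguous with probability at least $1/(8|J|)\ge c/\sqrt\tau$.

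The regions are independent given the design, and $K\ge\sqrt\tau$. Hence, with probability at least $c_4$, the cells are distinct and some region is ambiguous. Fix codebooks for which this bound holds.

On this event, let $\Delta$ be the first ambiguous region, and let $v$ be its first codeword of posterior probability at least $1/5$. Let $\hat f$ be the posterior mean of $f^*$. The dictionary consists of

$$f_1=\hat f\,1_{\Delta^c},\qquad f_2=\hat f\,1_{\Delta^c}+v\,1_\Delta .$$

Off this event both functions are zero. Now condition on the sample and on $\bar f$, which we may assume is bounded by 1.

Consider the errors on $\Delta$. There are two cases.

- If $\|\bar f1_\Delta\|^2\le1/(4K)$, then with probability at least $1/5$ we have $f^*=v$ on $\Delta$. The squared error of $\bar f$ on $\Delta$ is then at least $1/(4K)$, while that of $f_2$ is zero.
- Otherwise, by symmetry, with probability at least $1/10$ the region is unstructured and the unsampled cells make a nonpositive contribution to $\langle\bar f1_\Delta,f^*\rangle$. The squared error of $\bar f$ on $\Delta$ then exceeds that of $f_1$ by at least $1/(4K)-2n/(KL)\ge1/(5K)$.

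Outside $\Delta$, put $h=(\bar f-\hat f)1_{\Delta^c}$. The squared error of $\bar f$ there exceeds that of either dictionary element by

$$\zeta=\|h\|^2-2\langle h,f^*-\hat f\rangle .$$

This variable is conditionally independent of $f^*1_\Delta$ and has mean $\|h\|^2$. Its variance is at most $4\|h\|^2/K$, by the independence of the regions and the Cauchy–Schwarz inequality on each of them. Since

$$\Big(\|h\|^2+\frac1{10K}\Big)^2\ge\frac1{10}\cdot\frac{4\|h\|^2}K,$$

Cantelli's inequality shows that $\zeta>-1/(10K)$ with probability at least $1/11$.

Altogether, $R(\bar f)\ge\min\{R(f_1),R(f_2)\}+1/(10K)$ with probability at least $c_4/110$ on average over $f^*$. The same bound therefore holds for some $f^*$. □
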